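# The Optimal Number of Queries Under Privacy for the Analyst

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dwork, Naor and Vadhan constructed a differentially private mechanism that also hides, from each analyst, the queries of all the others. On a database of $n$ rows it answers $2^{\tilde\Omega(n^{1/3})}$ counting queries. They asked whether this can be raised to the $2^{\tilde\Omega(n)}$ queries that are possible without analyst privacy.**

**We show that the right number, for small constant error, is $2^{\tilde\Theta(\sqrt n)}$. We give an online mechanism for $t$ adaptive queries whose error scales as $(\log t)^{1/2}/n^{1/4}$, improving on $(\log t)^{3/4}/n^{1/4}$. We also prove a lower bound that matches its dependence on $t$, on $n$, and on both privacy parameters.**

***Keywords*-differential privacy; analyst privacy; multiplicative weights; fingerprinting**

## I. Introduction

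A curator who answers very many queries with differential privacy must coordinate the answers. The answers given to one analyst may then reveal what the others have asked. Dwork, Naor and Vadhan [1] identified this problem and defined *many-to-one analyst privacy*: an analyst's view should have nearly the same distribution however all the other analysts behave.

Their main positive result [1, Theorem III.5] is a mechanism with privacy parameter $\varepsilon$ for the data and $\varepsilon'$ for the analysts. It answers $t$ adaptive counting queries on $n$ rows with error

$$\tilde O\left(\frac{(\log t)^{3/4}}{(\varepsilon n)^{1/4}\sqrt{\varepsilon'}}\right).$$

Throughout, a tilde hides powers of $\Lambda=\ln(e|\mathcal U|/(\delta\beta))$, where $\mathcal U$ is the data universe and $\delta,\beta$ are failure probabilities. It never hides powers of $\log t$.

Without analyst privacy, Private Multiplicative Weights [2] has error $\tilde O(\sqrt{\log t/(\varepsilon n)})$. Two gaps were therefore left open in [1]: error $n^{-1/4}$ against $n^{-1/2}$, and $2^{\tilde\Omega(n^{1/3})}$ queries against $2^{\tilde\Omega(n)}$. Cohen *et al.* [3] recently showed that the first gap is inherent, by proving a lower bound of $\Omega(n^{-1/4})$. Their bound does not grow with $t$, and to our knowledge the upper bound of [1] has not been improved. This paper settles the second question.

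### A. Our Results

*A Limit on the Number of Queries:* For polynomially large $|\mathcal U|$, $t$, $1/\delta$ and $1/\beta$, every mechanism with both privacy guarantees has error

$$\Omega\left(\min\left\{1,\ \frac{(\log t)^{1/2}}{(\varepsilon n)^{1/4}\sqrt{\varepsilon'}}\right\}\right).$$

In particular, at most $2^{O(\sqrt n)}$ queries can be answered with small constant error (Theorem II.2).

*A Mechanism That Reaches the Limit:* Our main result (Theorem III.1) is a mechanism in the model of [1] that:

- is $(\varepsilon,\delta)$ differentially private,
- provides $(\varepsilon',\beta)$ many-to-one analyst privacy, however the $t$ queries are divided among analysts and interleaved, and
- has error $\tilde O\big((\log t)^{1/2}/((\varepsilon n)^{1/4}\sqrt{\varepsilon'})\big)$ on adaptive queries.

For constant $\varepsilon,\varepsilon'$ it thus answers $2^{\tilde\Omega(\sqrt n)}$ queries. It is much slower than the mechanism of [1]. Its error also has a higher power of $\Lambda$, so the gain appears once $\log t$ exceeds a fixed power of $\Lambda$.

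We keep the architecture of [1], with a shared inner layer that protects the data and a separate outer layer for each analyst. In [1] the inner layer has error $\alpha_0\approx\sqrt{\log t/n}$. The outer layer treats this error as arbitrary, and its own squared error is about $\alpha_0\log t$.

Our inner layer also checks averages of the queries on which an analyst is likely to update, with accuracy that depends on their second moment. Informally, this confines the large errors to a few directions. Our outer layer hides those directions with noise that is correlated across queries in the same way as the data. It then performs as though $\alpha_0$ were $1/\sqrt n$.

*Additional Related Work:* Hsu, Roth and Ullman [4] protect one query, or one analyst, against a coalition of all the others. Those guarantees are incomparable with many-to-one privacy.

Our inner layer is an online relative of the relative-error mechanism of Ghazi *et al.* [5], which also peels off the data in logarithmically many stages. Charging privacy loss to individual rows comes from [6], [7], [8]. We use averaging over tests in the PAC-Bayesian style of Catoni and Giulini [9], Maurey's sampling argument [10], and the entropy proof of Chang's inequality [11]. The lower bound is a fingerprinting argument [12], [13], with a query family similar to one of Lyu and Talwar [14]. The quadratic costs that arise for replicability [15], [16] suggested the threshold $\sqrt n$.

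## II. The Cost of Many Queries

In this section we prove the lower bound. An analyst who is served alone receives answers that must correlate with the particular rows of the database. Differential privacy forbids such a correlation for many analysts at once. An analyst can therefore detect whether the others are present.

### A. Model for Proving the Lower Bound

The following definitions are those of [1], and they apply in Section III as well. A database is a subset $x$ of a finite universe $\mathcal U$. Two databases are *adjacent* if one is obtained by adding a row to the other. A counting query is a function $q:\mathcal U\to\{0,1\}$, and $q(x)$ is its average over $x$.

A mechanism receives pairs (query, ID), answers each before the next arrives, and may keep state. All interactions contain at most $t$ queries in total, whatever answers are given. An analyst's *view* consists of her coins and the answers she receives. Random variables $Y,Z$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[Y\in B]\le e^\varepsilon\Pr[Z\in B]+\delta$ for every event $B$, and likewise with $Y$ and $Z$ exchanged.

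**Definition II.1.** A mechanism:

- is *$(\varepsilon,\delta)$ differentially private* if every adaptive adversary controlling all IDs has $(\varepsilon,\delta)$-indistinguishable views on adjacent databases;
- is *$(\alpha,\beta)$ accurate* if, for every database of size $n$ and every adaptive adversary, all answers have error at most $\alpha$ with probability at least $1-\beta$;
- provides *$(\varepsilon',\beta)$ many-to-one analyst privacy* if, for every database, an adaptive adversary controlling one ID and the schedule has $(\varepsilon',\beta)$-indistinguishable views under any two adaptive strategies for the other IDs.

### B. The Lower Bound

**Theorem II.2.** *There are constants $c,n_0>0$ for which the following holds. Let $\varepsilon,\varepsilon'\in(0,1]$, $\varepsilon n\ge n_0$, $|\mathcal U|\ge n^8$, $t\ge n^4$, $\delta\le n^{-3}$ and $\beta\le1/n$. Suppose a mechanism with at least $n^2$ IDs has all three properties of Definition II.1. Then*

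$$\alpha\ge c\cdot\min\left\{1,\ \frac{\sqrt{\log t}}{(\varepsilon n)^{1/4}\sqrt{\varepsilon'}}\right\}.$$

*Proof of Theorem II.2:* We first remove $\varepsilon$. Let $g=\lfloor1/\varepsilon\rfloor$, and let $n'=\Theta(\varepsilon n)$ be the largest power of two not exceeding $n/g$. Given a database of $n'$ rows, replace each row by $g$ distinct copies and add $n-gn'$ fixed rows on which all queries vanish. Run the mechanism and rescale its answers.

The result has error $2\alpha$ and the same analyst privacy. By group privacy it is $(1,3/n'^3)$ differentially private. There is room in $\mathcal U$ to do this for a universe of size $32n'^7$. After renaming, we may assume that $n$ is a large power of two, $|\mathcal U|=32n^7$, $\varepsilon=1$ and $\delta=3n^{-3}$.

Let $d$ be the least power of two that is at least $200(1+\varepsilon'\sqrt n)$, so that $d\le n$. Let $K$ be the largest power of two not exceeding $\min\{d,\frac14\log_2t\}$. Put

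$$D=d/K,\qquad k=n/d,\qquad m=n^2.$$

Since $1/D=\Omega(\min\{1,\log t/(\varepsilon'\sqrt n)\})$, it suffices to derive a contradiction from $\alpha\le1/(48\sqrt D)$.

A *slot* is a pair $s\in[d]\times[k]$, with first coordinate $j(s)$. Let $V$ be a set of size $16n^6$, and divide $\mathcal U$ into $d$ blocks of size $2k|V|$. Identify $[d]$ with $[K]\times[D]$, and let $H$ be a $\pm1$ Hadamard matrix of order $D$. The *joint experiment* is as follows.

1. Name the elements of block $j$ by the triples $(s,v,b)$ with $j(s)=j$, $v\in V$ and $b\in\{\pm1\}$, using a uniformly random bijection. The mechanism is not told the names.
2. Choose $p\in[-1,1]^d$ uniformly. For all $i\in[m]$, $s$ and $v$, draw independent signs $\chi_i(s,v)$ with mean $p_{j(s)}$. Analyst $i$ labels the universe by $\sigma_i(s,v,b)=b\chi_i(s,v)$.
3. Draw independent uniform $v_s\in V$. The database $x$ consists of the $n$ rows $(s,v_s,1)$.
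4. For each $r\in[D]$ and $z\in\{\pm1\}^K$, define $u\in\{\pm1\}^d$ by $u_{(a,b)}=z_aH_{rb}$. Analyst $i$ asks the query that equals $(1+u_j\sigma_i(w))/2$ at each element $w$ of block $j$.
5. For each $r$, analyst $i$ selects a vector $u^{(r)}$ whose answer is largest among the $2^K$ choices of $z$. She sets $f_i=D^{-1/2}\sum_ru^{(r)}$.

There are $mD2^K\le n^3t^{1/4}\le t$ queries. The vectors $u^{(r)}$ are orthogonal, so $\|f_i\|_2^2=d$.

Let $X_i(j)$ be the average of $\sigma_i$ over the rows in block $j$, and let $Y_{i,s}=\chi_i(s,v_s)-p_{j(s)}$. The *score* of analyst $i$ is

$$W_i=\sum_sf_i(j(s))\,Y_{i,s}=k\langle f_i,X_i-p\rangle.$$

By Cauchy–Schwarz, the absolute values of the terms of this sum add up to at most $2n$.

The *solo experiment* for $i$ is the same, except that the other analysts replace their queries by the constant $0$.

**Claim II.3.** *In the solo experiment for $i$, $\mathbb E W_i\ge d/9$.*

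*Proof:* Exactly half of each block has label $+1$. Hence, given $p$, $\chi$ and $v$, the pair $(x,\sigma_i)$ is uniform among all pairs with balanced labels, $k$ rows per block, and block averages $X_i$. It follows that $f_i$ is independent of $p$ given $X_i$. Laplace's rule of succession gives $\mathbb E[p\mid X_i]=\frac k{k+2}X_i$. Therefore

$$\mathbb EW_i=\frac{2k}{k+2}\,\mathbb E\langle f_i,X_i\rangle.$$

The coordinates of $X_i$ are independent and symmetric, and $\mathbb E|X_i(j)|\ge\mathbb E|p_j|=1/2$. By the inequalities of Jensen and Khintchine, for each $r$,

$$\mathbb E\max_z\langle u,X_i\rangle=\sum_a\mathbb E\Big|\sum_bH_{rb}X_i(a,b)\Big|\ge\frac K2\sqrt{\frac D2}\ge\frac d{3\sqrt D}.$$

The query for $u$ has value $\frac12+\langle u,X_i\rangle/(2d)$. So $\langle u^{(r)},X_i\rangle$ is within $4\alpha d$ of the maximum when the answers are accurate, and it is always within $2d$. Thus

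$$\mathbb E\langle f_i,X_i\rangle\ge d\left(\tfrac13-\sqrt D(4\alpha+2\beta)\right)\ge d/6.$$

Finally, $2k/(k+2)\ge2/3$. ∎

**Claim II.4.** *In the joint experiment, $\frac1m\sum_i\mathbb EW_i\le13$ and $\frac1m\sum_i\mathbb E|W_i|\le6\sqrt n$.*

*Proof:* For each slot $s$, form the Gram matrix of the $m$ functions $v\mapsto\chi_i(s,v)-p_{j(s)}$ under the uniform distribution on $V$. Given $p$, its mean is $(1-p_{j(s)}^2)I$, and each entry has variance at most $16/|V|$. Apply Markov's inequality to the squared Frobenius norm of its deviation from the mean. All $n$ matrices have operator norm at most $2$, except with probability $16nm^2/|V|=1/n$. The exceptional event contributes at most $2$ to each expectation.

Fix the names, $p$ and $\chi$ outside that event. The queries are now fixed. Consider

$$Z_s=\sum_i\theta_{i,s}\,f_i(j(s))\,Y_{i,s},$$

where each $\theta_{i,s}\in[-1,1]$ is a function of the answers and of $(v_{s'})_{s'\ne s}$. Note that $|Z_s|\le2m\sqrt n$.

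Suppose the mechanism is instead run with $v_s$ replaced by an independent copy, while $Y_{i,s}$ still uses $v_s$. The coefficients of the $Y_{i,s}$ keep their joint distribution and become independent of $v_s$. The two runs are $(2,12n^{-3})$-indistinguishable. The bound on the Gram matrix therefore gives

$$\mathbb E|Z_s|\le e^2\Big(2\,\mathbb E\sum_if_i(j(s))^2\Big)^{1/2}+24mn^{-5/2}.$$

Since $\sum_{s,i}f_i(j(s))^2=mn$ and $m=n^2$, Cauchy–Schwarz yields $\sum_s\mathbb E|Z_s|\le11m$.

Taking $\theta_{i,s}=1$ gives $\frac1m\sum_i\mathbb EW_i\le11$. Taking $\theta_{i,s}=(W_i-f_i(j(s))Y_{i,s})/(2n)$ bounds the cross terms of $\frac1m\sum_i\mathbb EW_i^2$ by $22n$. The diagonal terms contribute at most $4n$. The claim follows because $\sqrt{26n}+2\le6\sqrt n$. ∎

Once Steps 1–3 are fixed, $W_i$ is a function of the view of analyst $i$. Apply analyst privacy to its positive and negative parts, and then average over Steps 1–3:

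$$\mathbb E_{\rm solo}W_i\le\mathbb E_{\rm joint}W_i+(e^{\varepsilon'}-1)\,\mathbb E_{\rm joint}|W_i|+4n\beta.$$

Averaging over $i$ gives $d/9\le17+12\varepsilon'\sqrt n$, which contradicts the choice of $d$. ∎

*Remarks:* The attack is nonadaptive, so it also applies to mechanisms that see all queries in advance. The $\Omega(n^{-1/4})$ bound of [3] holds under milder hypotheses than ours: it needs a smaller universe, fewer queries, and only per-query accuracy.

## III. Reaching the Limit

We now give the matching mechanism.

**Theorem III.1.** *Let $\varepsilon,\varepsilon',\delta,\beta\in(0,1)$, let $t$ and $n\le|\mathcal U|$ be positive integers, and let $\Lambda=\ln(e|\mathcal U|/(\delta\beta))$. There is a stateful mechanism with analyst IDs, for up to $t$ counting queries, that:*

- *is $(\varepsilon,\delta)$ differentially private,*
- *provides $(\varepsilon',\beta)$ many-to-one analyst privacy, and*
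- *is $(\alpha^*,\beta)$ accurate on databases of size $n$, where*

$$\alpha^*=O\left(\frac{\Lambda^3\sqrt{\log t+\Lambda}}{(\varepsilon n)^{1/4}\sqrt{\varepsilon'}}\right).$$

### A. Notation and Tools

A *measure* is a nonnegative function $p$ on $\mathcal U$, and we write $p[f]=\sum_wp(w)f(w)$. We identify a database $x$ with the measure giving mass $1/n$ to each row. Except when proving privacy for the data, $x$ has $n$ rows; other sizes are treated at the end of Section III-D.

We write $\mathrm{KL}$ for relative entropy. We use its chain rule, data processing, and the Donsker–Varadhan inequality $\mathbb E_\rho\varphi\le\ln\mathbb E_\nu e^\varphi+\mathrm{KL}(\rho\|\nu)$.

Let $C$ be a sufficiently large absolute constant. Constants hidden by $O(\cdot)$ in the proof do not depend on $C$. Set

$$K=\lceil\ln t+3\Lambda\rceil,\qquad N=\frac{\varepsilon n}{840\Lambda^{5/2}},\qquad\alpha=\frac{C\Lambda^3\sqrt K}{(\varepsilon n)^{1/4}\sqrt{\varepsilon'}},$$

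$$\lambda=\frac{4K}\alpha,\qquad R=\left\lceil\frac{3\Lambda}{\alpha^2}\right\rceil,\qquad\eta=\frac{\alpha\varepsilon'}{500\Lambda^2},\qquad\beta_0=e^{-\Lambda}.$$

We will achieve error $3\alpha$. If $\alpha\ge1$, the mechanism always answers $0$. So assume $\alpha<1$. Then $n\ge C^4$ and $K,R\le n$, and substitution gives

$$\lambda\Lambda^2/\sqrt N=O(\eta/C^2).\tag{1}$$

Also $\beta_0\le\min\{\delta,\beta/n\}$, so a failure probability of $O(\beta_0)$ is at most $\beta$.

The first tool is a sparse-vector bound in which only heads are charged. The *odds* of a coin are $\Pr[\text{heads}]/\Pr[\text{tails}]$.

**Lemma III.2.** *Let $0<\gamma\le1$. Two processes toss a bounded number of coins. After each history, their odds for the next coin are positive and finite, with ratio $e^b$, where $b$ depends on the history. Suppose that always $|b|\le\gamma/(8\Lambda)$, and that along every history the sum of $b^2$ over the heads is at most $\gamma^2/(12\Lambda)$. Then the two sequences of outcomes are $(\gamma,\beta_0)$-indistinguishable.*

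*Proof:* Let $k=2\Lambda/\gamma$. For one coin, let $I$ indicate heads and let $\sigma=\mathbb EI$ in the first process. The log-likelihood ratio of the outcome is $L=bI+\ln(1+\sigma(e^{-b}-1))$. With $z=kb\in[-\frac14,\frac14]$,

$$\mathbb Ee^{kL-3z^2I}\le\exp\left(\sigma\left[k(e^{-b}-1)+e^{z-3z^2}-1\right]\right)\le1,$$

because $k(e^{-b}-1)\le-z+z^2$ and $e^{z-3z^2}-1\le z-z^2$. Iterating over the coins gives $\mathbb Ee^{k\sum L}\le e^{3k^2\gamma^2/(12\Lambda)}=e^\Lambda$. Hence $\Pr[\sum L>\gamma]\le e^{-\Lambda}$. The other direction is symmetric. ∎

The second tool is a form of Chang's inequality, proved as in [11].

**Lemma III.3.** *Let $X_1,\dots,X_k$ be independent, and let $\varphi(X_1,\dots,X_k)\in(0,1]$ have mean $G$. If each $L_i=\mathbb E[\varphi\mid X_i]/G$ is at most $2$, then $\sum_i\mathbb E(L_i-1)^2\le4\ln(1/G)$.*

*Proof:* The law with density $\varphi/G$ has relative entropy at most $\ln(1/G)$ from the product law. This is at least the sum $\sum_i\mathbb E[L_i\ln L_i]$ of the relative entropies of its marginals. Now use $\mathbb EL_i=1$ and $L\ln L-L+1\ge(L-1)^2/4$ on $[0,2]$. ∎

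### B. The Inner Layer

**Definition III.4.** A *test* is a function $f:\mathcal U\to[-1,1]$. A *request* is a rule assigning to each measure $h$ a finitely supported distribution $\nu_h$ on tests. A measure $h$ is *certified* for the request if every distribution $\rho$ on tests satisfies

$$\big|\mathbb E_\rho(x-h)[f]\big|\le3\min\left\{\mathbb E_\rho x[f^2],\ \mathbb E_\rho h[f^2]\right\}+\frac{K+\mathrm{KL}(\rho\|\nu_h)}N.$$

**Theorem III.5.** *There is an $(\varepsilon,\beta_0)$ differentially private mechanism that answers each of $5tn$ adaptive requests with a measure $h$. The measure changes at most $n$ times. Except with probability $O(\beta_0)$, every response is certified for its request.*

*Proof:* Put $N_0=42\Lambda N=\varepsilon n/(20\Lambda^{3/2})$, $J=\lfloor\log_2n\rfloor+1\le2\Lambda$, and $h_0=1/(n|\mathcal U|)$. Every $w\in\mathcal U$ has a level, a charge and a weight $h(w)$, which start at $1$, $0$ and $h_0$. Write $f_j$ for $f$ multiplied by the indicator of the current level $j$, and define

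$$u(f)=(x-h)[f]-(x+h)[f^2].$$

A request is handled in *passes*.

1. Let $\nu^*$ be the law of a uniform choice among $f,-f,f^2/4,-f^2/4$, where $f\sim\nu_h$.
2. For each $f$ in the support of $\nu^*$ and each $j\le J$ in turn, toss a coin with odds $\nu^*(f)e^{N_0u(f_j)-K}$. If all are tails, return $h$.
3. At the first heads, *update*: multiply each $h(w)$ by $e^{f_j(w)}$ and add $f_j(w)^2$ to its charge. Every element whose charge reaches $2\Lambda$ moves up one level, with its charge and weight reset to $0$ and $h_0$. An element reaching level $J+1$ gets weight $0$ instead. Start a new pass.

After $n$ updates, the mechanism always returns $h$ without tossing coins.

*Privacy.* Fix the requester's randomness, so that its view is determined by the outcomes of the coins. Adding or removing $w$ changes the logarithm of a coin's odds by some $b$ with

$$|b|\le\frac{2N_0}n|f_j(w)|=\frac{\varepsilon|f_j(w)|}{10\Lambda^{3/2}}.$$

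The total charge of $w$ over all levels is at most $J(2\Lambda+1)\le6\Lambda^2$. So the sum of $b^2$ over the heads is at most $0.06\,\varepsilon^2/\Lambda$, and Lemma III.2 applies.

*Good passes.* In one pass, the probability of an update with $u(f_j)<1/N_0$ is at most $Je^{1-K}$. If the odds in a pass sum to more than $e^K$, the probability that all its coins are tails is at most $e^{-K}$. There are at most $6tn$ passes. So, except with probability $O(\beta_0)$, neither event ever occurs. Assume this from now on.

*Progress.* Fix a time and a level $j$. Let $F$ be the sum of the functions used in level-$j$ updates so far, and let $n_j$ be the number of rows that have ever reached level $j$. While $w$ is at level $j$, its weight is $h_0e^{F(w)}$. An update by $f$ therefore increases $\sum_wh_0e^{F(w)}$ by $h[e^f-1]\le h[f+f^2]$. Summing over the level-$j$ updates,

$$\sum\left(u(f)+x[f^2]\right)\le x[F]-\sum_wh_0e^{F(w)}+\frac1n\le\frac{n_j\ln|\mathcal U|+1}n.\tag{2}$$

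The last step uses $y/n-h_0e^y\le(\ln|\mathcal U|)/n$ for all real $y$, and the fact that $F$ vanishes on rows that never reached level $j$.

Each row that has left level $j$ contributes at least $2\Lambda/n$ to the left side of (2). Hence $n_{j+1}\le n_j/2$, and no row reaches level $J+1$. Summing (2) over $j$ shows that there are at most $2\Lambda N_0<n$ updates. So every response comes from a pass with no heads.

*Certification.* In such a pass, $\mathbb E_{\nu^*}e^{N_0u(f_j)}\le e^{2K}$ for each $j$. Also $u(f)=\sum_{j\le J}u(f_j)$. By the Donsker–Varadhan inequality, the four numbers $\mathbb E_\rho u(\pm f)$ and $\mathbb E_\rho u(\pm f^2/4)$ are each at most

$$\Delta=J\,\frac{2K+\ln4+\mathrm{KL}(\rho\|\nu_h)}{N_0}\le\frac{K+\mathrm{KL}(\rho\|\nu_h)}{7N}.$$

Write $X=\mathbb E_\rho x[f^2]$ and $H=\mathbb E_\rho h[f^2]$. The tests $\pm f^2/4$ give $|X-H|\le(X+H)/4+4\Delta$, and so $X+H\le\frac83\min\{X,H\}+\frac{16}3\Delta$. The tests $\pm f$ then give

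$$|\mathbb E_\rho(x-h)[f]|\le X+H+\Delta\le3\min\{X,H\}+7\Delta.\qquad∎$$

### C. A Stable Stopping Rule

An outer layer must decide when to update. It examines a list of *candidates* $(q_1,\theta_1),\dots,(q_s,\theta_s)$, each a counting query with a threshold, and should stop at one that exceeds its threshold. We construct a rule that behaves almost identically on $x$ and on any certified $h$.

The possible outcomes are $1,\dots,s$ and $\infty$, which means that there is no stop. For $a\in\mathbb R^s$, let $Z_j=1+\sum_{i\le j}e^{a_i}$ and define

$$P_a(j)=\frac{e^{a_j}}{Z_{j-1}Z_j},\qquad P_a(\infty)=\frac1{Z_s}.$$

This is a distribution with tails $P_a(>j)=1/Z_j$. Write $\partial_j$ for $\partial/\partial a_j$.

**Lemma III.6.**

*(i) For each outcome $y$, $\sum_j|\partial_jP_a(y)|\le3P_a(y)$.*

*(ii) For each $j\le s$, $\sum_y|\partial_jP_a(y)|\le3P_a(j)$.*

*(iii) For $v\in[0,1]^s$, the function $z\mapsto P_{a+zv}(y)$ is analytic on the complex disk $|z|\le1/2$, where its modulus is at most $7P_a(y)$.*

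*Proof:* Part (i) holds because the gradient of each $\ln Z_i$ has $\ell_1$ norm at most $1$.

For (ii), $|\partial_j\ln P_a(y)|$ is $0$ for $y<j$, at most $1$ for $y=j$, and at most $2e^{a_j}/Z_j$ for $y>j$. The outcomes $y>j$ have mass $1/Z_j$, and $e^{a_j}/Z_j^2\le P_a(j)$.

For (iii), $\operatorname{Re}e^{zv_i}\ge e^{-1/2}\cos\frac12>\frac12$. So each $Z_j$ keeps at least half its modulus, while the numerator grows by a factor of at most $e^{1/2}$. ∎

We now add correlated noise. Adjoin a dummy element $\bot$ to $\mathcal U$. Let $v(w)=(q_1(w),\dots,q_s(w))$ and $v(\bot)=0$. For a measure $p$, let $\bar p$ be the distribution with mass $p(w)/\max\{2,p[1]\}$ at each $w\in\mathcal U$ and the rest at $\bot$. Put

$$r=\lceil\log_2K\rceil\le2\Lambda,\qquad\Gamma=\{i/(10r):i=-r,\dots,r\},\qquad a_j(p)=\lambda(p[q_j]-\theta_j).$$

For measures $p,p'$, define

$$D_{p,p'}=\mathbb E\,P_{a(p)+\xi},\qquad\xi=\sum_{i=1}^Kg_iv(w_i),$$

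where $w_i\sim\bar p'$, each $g_i$ is uniform in $\Gamma$, and all are independent. The *stopping rule on $p$* is $D_p=D_{p,p}$.

We will use two facts about it. First, $D_p(j)$ and $D_p(>j)$ depend only on the first $j$ candidates. Second, by Lemma III.6(i), adding, deleting or replacing one term of $\xi$ changes every probability by a factor of at most $e^{0.6}<2$.

Next we specify what the inner layer checks. Given $h$ and a tuple $S=(w_1,w_2,\dots)$, let

$$M_S=\mathbb E_g\,P_{a(h)+\sum_ig_iv(w_i)},\qquad A_{S,B}(w)=\frac{M_{(S,w)}(B)}{M_S(B)}-1\in[-1,1],$$

where $B$ is a nonempty set of outcomes. Let $\kappa=K/(\Lambda\sqrt N)$, which is at most $1$ by (1). The *request of the list* takes $\nu_h$ to be the law of $\kappa F$, where $F$ is drawn from the uniform mixture of three distributions:

- $\pi_0$: the constant function $1$.
- $\pi_1$: choose $S$ uniformly from $(\mathcal U\cup\{\bot\})^{K-1}$, draw $y_1,\dots,y_K$ independently from $M_S$, and let $F=\frac1K\sum_iA_{S,\{y_i\}}$.
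- $\pi_2$: let $F$ be the average of $K$ independent terms. For each $j\le s$, a term equals $q_j$ with probability $D_h(j)/4$ and $-q_j$ with the same probability. Otherwise it is $0$.

**Lemma III.7.** *If $h$ is certified for the request of the list, then every nonempty set $B$ of outcomes satisfies*

$$e^{-\eta}\le\frac{\ln(e/D_h(B))}{\ln(e/D_x(B))}\le e^\eta.$$

*Proof:* Let $p_\tau=(1-\tau)h+\tau x$. For $F\sim\rho$, any $\tau\in[0,1]$ and any $i\in\{0,1,2\}$, certification gives

$$\big|\mathbb E_\rho(x-h)[F]\big|\le\frac1{\sqrt N}\left(\frac{3K}\Lambda\,\mathbb E_\rho p_\tau[F^2]+2\Lambda+\frac\Lambda K\,\mathrm{KL}(\rho\|\pi_i)\right).\tag{3}$$

Taking $F=1$ and $\tau=1$ shows that $h[1]\le2$. Hence $\bar p_\tau$ equals $p_\tau/2$ on $\mathcal U$.

We move from $D_{h,h}$ to $D_{h,x}$, and then to $D_{x,x}$. Along each path, write $G=G(\tau)$ for the probability of $B$, and put $\ell=\ln(e/G)\ge1$. It suffices to show that

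$$|G'|/G\le\eta\ell/2,\tag{4}$$

since $\ln\ell$ then changes by at most $\eta/2$ along each path.

*Step 1: changing the noise.* Let $G=D_{h,p_\tau}(B)$. Draw $S\sim\bar p_\tau^{K-1}$, and put $G^-=\mathbb E_SM_S(B)\in[G/2,2G]$. Since $M_S$ is symmetric in the entries of $S$ and $M_{(S,\bot)}=M_S$,

$$G'=\frac K2\,\mathbb E_S\big[M_S(B)\cdot(x-h)[A_{S,B}]\big].$$

Define $\rho$ as follows. Choose $S$ with probability $\bar p_\tau^{K-1}(S)M_S(B)/G^-$. Draw $y_1,\dots,y_K$ independently from $M_S$ conditioned on $B$, and form $F$ as in $\pi_1$. Then $\mathbb E[F\mid S]=A_{S,B}$, so

$$|G'|/G\le K\,\big|\mathbb E_\rho(x-h)[F]\big|.$$

By the chain rule and the concavity of $z\ln(1/z)$,

$$\mathrm{KL}(\rho\|\pi_1)\le K\Lambda+\frac K{G^-}\,\mathbb E_S\Big[M_S(B)\ln\frac1{M_S(B)}\Big]\le K\Lambda+K\ln\frac1{G^-}\le K(\Lambda+\ell).$$

It remains to bound the second moment. For a $K$-tuple $T$, let $T^{-i}$ omit its $i$th entry. Setting $g_i=0$ deletes that entry, and this value of $g_i$ has probability $1/|\Gamma|$. So Lemma III.3, applied to the multipliers $g_i$, gives

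$$\sum_i\left(\frac{M_{T^{-i}}(B)}{M_T(B)}-1\right)^2\le4|\Gamma|\ln\frac1{M_T(B)}.$$

Take $T\sim\bar p_\tau^K$. Symmetry, the factor-two bounds and concavity yield

$$\begin{aligned}\mathbb E_\rho\,\bar p_\tau[A_{S,B}^2]&=\frac1{G^-}\,\mathbb E_T\frac{(M_T(B)-M_{T^{-K}}(B))^2}{M_{T^{-K}}(B)}\\&\le\frac{16|\Gamma|}{GK}\,\mathbb E_T\Big[M_T(B)\ln\frac1{M_T(B)}\Big]\le\frac{16|\Gamma|\ell}K.\end{aligned}$$

Given $S$, each $F(w)$ has variance at most $1/K$. Therefore $\mathbb E_\rho p_\tau[F^2]=O(\Lambda\ell/K)$. Now (3) gives $|G'|/G=O(K\Lambda^2\ell/\sqrt N)$. Since $K\le\lambda$, (4) follows from (1).

*Step 2: changing the scores.* Let $Q_\tau=D_{p_\tau,x}$ and $G=Q_\tau(B)$. We first prove (4) at every $\tau$ for which

$$D_h(B')\ge Q_\tau(B')^2/e\quad\text{for all nonempty sets }B'.\tag{5}$$

Write $a=a(p_\tau)$, and draw $\xi$ using $\bar x$. Put $d_j=\mathbb E\,\partial_jP_{a+\xi}(B)/G$ and $\Phi=\sum_jd_jq_j$. Then

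$$G'/G=\lambda\,(x-h)[\Phi].$$

By Lemma III.6, the numbers $\mu_j=|d_j|/3$ satisfy $\sum_j\mu_j\le1$ and $\mu_j\le Q_\tau(j)/G$. Let $F\sim\rho$ be the average of $K$ independent terms, each equal to $\operatorname{sign}(d_j)q_j$ with probability $\mu_j$ and to $0$ otherwise. Then

$$\mathbb E_\rho F=\Phi/3,\qquad\mathbb E_\rho x[F^2]\le x[\Phi^2]+1/K.$$

To bound the relative entropy, let $B_u=\{j\le s:Q_\tau(j)>e^uD_h(j)\}$. By (5), $Q_\tau(B_u)\le e^{1-u}$, and so $\mu(B_u)\le\min\{1,e^{\ell-u}\}$. Consequently

$$\begin{aligned}\frac{\mathrm{KL}(\rho\|\pi_2)}K&\le\ln4+\sum_j\mu_j\ln\frac{\mu_j}{D_h(j)}\\&\le\ln4+\ln\frac1G+\int_0^\infty\mu(B_u)\,du\le4\ell.\end{aligned}$$

Next we show that the noise makes $x[\Phi^2]$ small. Let $G^+\in[G/2,2G]$ be the probability of $B$ when one more independent term is added to $\xi$. Define

$$\psi_w(z)=\mathbb E\,P_{a+\xi+zv(w)}(B)/G^+-1,$$

so that $|\Phi(w)|\le2|\psi_w'(0)|$. Applying Lemma III.3 to the $K+1$ pairs $(w_i,g_i)$ gives

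$$\mathbb E_{w\sim\bar x,\,g\in\Gamma}\,\psi_w(g)^2\le4\ell/K.\tag{6}$$

We recover the derivative from the values on $\Gamma$. By Lagrange interpolation, every polynomial $P$ of degree at most $2r$ satisfies $P'(0)=\sum_{g\in\Gamma}c_gP(g)$. Here $c_0=0$ and, for $g=i/(10r)\ne0$,

$$|c_g|=\frac1{|g|}\cdot\frac{(r!)^2}{(r-i)!\,(r+i)!}\le\frac1{|g|}.$$

Thus $\sum c_g^2$ and $\sum|c_g|$ are both $O(r^2)$. By Lemma III.6(iii), $|\psi_w|\le15$ on the disk $|z|\le1/2$. Cauchy's estimates show that its Taylor polynomial of degree $2r$ has error $O(25^{-r})$ for $|z|\le1/10$. Interpolating this polynomial and using Cauchy–Schwarz,

$$\psi_w'(0)^2=O\left(r^3\,\mathbb E_g\psi_w(g)^2+r^4625^{-r}\right).$$

The last term is $O(1/K)$. Together with (6), this gives $x[\Phi^2]=O(\Lambda^3\ell/K)$.

Now apply (3) with $p_1=x$ in the second moment. It gives $|G'|/G=O(\lambda\Lambda^2\ell/\sqrt N)$, and (4) follows from (1).

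Finally we verify (5), which says that $\ln(e/D_h(B'))\le2\ln(e/Q_\tau(B'))$. By Step 1, it holds strictly at $\tau=0$. If it holds throughout $[0,\tau]$, then integrating (4) shows that it holds at $\tau$ with $e^\eta<2$ in place of $2$. There are finitely many sets $B'$, so by continuity it holds on all of $[0,1]$. ∎

### D. The Analyst-Private Mechanism

*Proof of Theorem III.1:* The mechanism runs one copy of the inner layer. For each ID it keeps a distribution $\hat x$ on $\mathcal U$, initially uniform, and a list of candidates, initially empty. A query $q$ under that ID is handled as follows.

1. If this ID has stopped $R$ times, go to Step 3. Otherwise do the following for $q'=q$ and then for $q'=1-q$. Append $(q',\hat x[q']+\alpha)$ to the list, say in position $s$. Submit the request of the list, receive $h$, and toss a *stopping coin* with odds $D_h(s)/D_h(\infty)$. On heads, go at once to Step 2. If both coins are tails, go to Step 3.
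2. *Stop:* multiply each $\hat x(w)$ by $e^{\alpha q'(w)}$ and renormalize. Empty the list and return to Step 1.
3. Submit the request consisting of the single test $\kappa q$, and receive $h$. Return the point within distance $2\alpha$ of $h[q]$ that is closest to the *raw answer* $\hat x[q]$.

The lifetime of one list is called a *phase*. Each ID has at most $R$ phases, and each phase has at most $2t$ candidates. There are at most $t(2R+3)\le5tn$ requests.

*Accuracy:* If the response in Step 3 is certified, then $|h[q]-q(x)|\le3\kappa+K/(\kappa N)\le\alpha/2$ by (1). So all answers have error at most $3\alpha$, except with probability $O(\beta_0)$.

*Privacy of the analysts:* Fix $x$, an adversary with one ID, and a strategy for the other IDs. We compare the real interaction with two others.

- In the *ideal* interaction, the adversary receives raw answers, and her stopping coins use $x$ in place of $h$. The law of her view does not depend on the other analysts.
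- In the *raw* interaction, she also receives raw answers. Her stopping coins use $h$ until the inner layer first gives an uncertified response, and they use $x$ from that response on. Everything else is as in the real interaction.

**Claim III.8.** *In the ideal interaction, all her answers have error at most $3\alpha/2$, except with probability $O(\beta_0)$.*

*Proof:* Fix her coins and the earlier phases. The candidates that would appear if every stopping coin were tails form a fixed list, and the outcome of the phase has law $D_x$ for that list. Note that $\|\xi\|_\infty\le K$. If $(x-\hat x)[q_j]\le\alpha/2$, then $a_j(x)\le-2K$, so $D_x(j)\le e^{-K}$. If $(x-\hat x)[q_j]\ge3\alpha/2$, then $a_j(x)\ge2K$, so $D_x(>j)\le e^{-K}$.

Thus, except with probability $2tRe^{-K}=O(\beta_0)$, no phase stops at a candidate of the first kind or passes one of the second kind. By Hoeffding's lemma, each stop then decreases $\mathrm{KL}(x\|\hat x)$ by at least $\alpha^2/2-\alpha^2/8$. This quantity starts at no more than $\ln|\mathcal U|$, so there are fewer than $R$ stops. Every answer is therefore given just after both $q$ and $1-q$ were passed. ∎

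**Claim III.9.** *Her views in the raw and ideal interactions are $(\varepsilon'/2,O(\beta_0))$-indistinguishable.*

*Proof:* Generate all coins from independent uniform variables, and fix all of these except the ones used for her stopping coins. The raw interaction is now determined by the outcomes of her stopping coins. Her view is the same function of these outcomes in both interactions. It suffices to compare the laws of the outcomes and then average over the fixed variables.

Let $\zeta=\beta_0^6$ and $\eta'=14\eta\Lambda\ge2\eta\ln(e/\zeta)$. For certified $h$, and trivially for $h=x$, Lemma III.7 gives the following alternative for each nonempty $B$:

$$\left|\ln\frac{D_h(B)}{D_x(B)}\right|\le\eta'\qquad\text{or}\qquad D_h(B),\,D_x(B)<\zeta.\tag{7}$$

Fix the outcomes before some phase, and follow the branch on which all later stopping coins are tails. This determines a list of candidates and the measures $h_1,h_2,\dots$ used for them in the raw interaction. The measures are constant on at most $n+2$ consecutive *runs*. For each run, use the certification at its last position. Then (7) holds for every set of positions in the run, and for the events $\{\ge j\}$ and $\{>j\}$ with $j$ in the run.

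The raw and ideal probabilities of heads at position $j$ are

$$\tilde\sigma_j=D_{h_j}(j)/D_{h_j}(\ge j),\qquad\sigma_j=D_x(j)/D_x(\ge j).$$

Call $j$ *regular* if the first alternative of (7) holds, with $h=h_j$, for both $\{j\}$ and $\{>j\}$. The two odds are then within a factor of $e^{2\eta'}$. Call $j$ *deep* if $D_x(\ge j)<\sqrt\zeta$. If $j$ is not deep, (7) gives $D_{h_j}(\ge j)\ge\sqrt\zeta/2$.

We bound $\sum|\tilde\sigma_j-\sigma_j|$ over the positions that are neither regular nor deep.

- Within one run, consider the set of positions with $D_h(j)>e^{\eta'}D_x(j)$. If it is nonempty it violates the first alternative, so both its probabilities are below $\zeta$. The same holds for the positions with $D_h(j)<e^{-\eta'}D_x(j)$. Together these contribute at most $6\sqrt\zeta$ per run.
- If the first alternative fails for $\{>j\}$, then $1-\sigma_j$ and $1-\tilde\sigma_j$ are both at most $2\sqrt\zeta$. All later positions are deep, so there is at most one such $j$ in the sum.

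The sum is therefore $O(n\sqrt\zeta)$ per phase.

Define a hybrid process that uses the raw coin at regular positions and the ideal coin elsewhere. There are at most $R\le4\Lambda/\alpha^2$ heads, and

$$2\eta'\le\frac{\varepsilon'}{16\Lambda},\qquad R(2\eta')^2\le\frac{\varepsilon'^2}{48\Lambda}.$$

By Lemma III.2, the hybrid and ideal processes are $(\varepsilon'/2,\beta_0)$-indistinguishable. The ideal process reaches a deep position with probability at most $R\sqrt\zeta\le\beta_0$. So the hybrid reaches one with probability $O(\beta_0)$.

Couple the hybrid and raw processes coin by coin. They disagree before reaching a deep position with probability $O(Rn\sqrt\zeta)=O(\beta_0)$, since $R\le n\le1/\beta_0$. Their statistical distance is thus $O(\beta_0)$. ∎

The real and raw interactions coincide until a response is uncertified or one of her raw answers has error above $3\alpha/2$. By Theorem III.5 and the two claims, this has probability $O(\beta_0)$ in the raw interaction. Hence her real view is $(\varepsilon'/2,O(\beta_0))$-indistinguishable from her ideal view. The ideal view is the same under every strategy of the other analysts. Any two strategies therefore give $(\varepsilon',O(\beta_0))$-indistinguishable real views.

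*Differential privacy of the data:* Only the inner layer reads the database. The outer layers and the analysts together form an adaptive requester, so Theorem III.5 gives $(\varepsilon,\delta)$ differential privacy. This argument holds for databases of every size.

*Databases of other sizes:* Definition II.1 asks for analyst privacy even when $|x|\ne n$. We obtain it by a preliminary size check. Run the construction with $\varepsilon/2$ in place of $\varepsilon$. At the start, compute $|x|+\mathrm{Lap}(2/\varepsilon)$. If it differs from $n$ by more than $2\Lambda/\varepsilon$, answer $0$ to every query. The check is $\varepsilon/2$ differentially private and is independent of the queries. It rejects a database of size $n$ with probability $\beta_0$. It accepts a database with $\big||x|-n\big|>4\Lambda/\varepsilon$ with probability at most $\beta_0$, which gives analyst privacy for such databases.

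Every remaining database has $|x[1]-1|\le4\Lambda/(\varepsilon n)\le\alpha/100$, and so has at most $1.01n$ rows. The exact size was used in only two places.

- In Theorem III.5, take $J=\lfloor\log_2n\rfloor+2$, which is still at most $2\Lambda$. Then no row reaches level $J+1$, and there are at most $3\Lambda N_0<n$ updates.
- In Claim III.8, use the potential $\mathrm{KL}\big((x/x[1])\,\|\,\hat x\big)$. It decreases by at least $(0.49-\frac18)\alpha^2>\alpha^2/3$ per stop, so there are again fewer than $R$ stops.

Elsewhere the size affects only the constants in $O(\cdot)$ bounds. The proof of analyst privacy thus applies to every database. ∎

## IV. Open Problems

*Running Time:* A pass of our inner layer may examine $e^{O(K^2)}$ tests. The mechanism of [1] takes time polynomial in $n$ and $|\mathcal U|$ per query. Can the optimal error be achieved in comparable time?

*The Remaining Logarithms:* Theorems II.2 and III.1 differ by a power of $\Lambda$, which we have not tried to minimize. What is the correct dependence on $\log|\mathcal U|$, $\log(1/\delta)$ and $\log(1/\beta)$?

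*Collusion:* Like that of [1], our guarantee is against one analyst at a time. How many queries can be answered under the many-to-many requirement proposed there, in which any set of queries is hidden from an adversary who controls the rest?
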